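# Uniqueness Theory for Significance in Scale Space Maps of Compactly Supported Images

Claude

*Autonomous unpublished manuscript*

## Abstract

Significance in Scale Space (SSS) replaces a noisy image by a color map showing where its Gaussian smooths have significant slope or curvature. Recent distribution theory says how to set the thresholds. This paper asks how much of the image survives the thresholding.

We consider compactly supported data in any dimension. Thresholds are positive, do not depend on location, and belong to a class containing the constants and the extreme value thresholds of Liu, Hannig and Marron. We prove that the all-direction curvature map, observed exactly on any open window of locations and bandwidths that shows a color boundary, determines all of the data. The slope map does so up to sign. There are no exceptional images.

With finitely many directions, the same holds for data with nonzero total. For planar lattice data and finitely many directions, one bandwidth suffices. At threshold zero, the peak regions at an unbounded set of bandwidths determine a compactly supported planar image of positive mass up to a factor. These are identifiability results, and no uniform stability is claimed.

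## 1 Introduction

Scale space methods avoid choosing a smoothing parameter by displaying many at once. SiZer (Chaudhuri and Marron, 1999) colors each location and bandwidth by the significance of the slope of a smoothed curve. SSS (Godtliebsen et al., 2004) does the same for images, and also marks peaks, holes, saddle points, ridges and valleys. Hannig and Marron (2006) calibrated SiZer by extreme value theory, and Liu et al. (2025) did so for SSS.

Calibration controls what a map shows falsely. It does not say what the map leaves out. Liu et al. (2025) found in examples that their stricter thresholds color fewer pixels but retain the structure of the image. This raises a basic question: can two different images have the same map?

For zero crossings of linear filters, the question goes back to Marr (1982).

- Yuille and Poggio (1985) proved uniqueness from zero and level crossings for almost all signals whose smooths are polynomials.
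- Curtis et al. (1987) treated band-limited images under an irreducibility assumption.
- Hummel and Moniot (1989) used gradient values along the crossings as additional data.
- Meyer (1993) gave periodic counterexamples.
- The closest work is Allen and Kon (2014). They proved Marr's conjecture for exponentially decaying signals on the line, using complete zero sets. In higher dimensions they reduced it to a condition on Hermite-type polynomials.

An SSS map differs from a zero crossing map in two ways. Its threshold is not zero, and its colors depend nonlinearly on the derivatives. The first difference turns out to help. At threshold zero, many different images have the same slope signs everywhere. At an admissible positive threshold, we show that an arbitrarily small piece of color boundary in the all-direction curvature map determines a compactly supported image completely (Theorem 3). This includes the parts of the image far from that piece. No irreducibility, genericity, smoothness or sign assumption is made.

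The proof views the boundary in the coordinates $(x/h^2,1/h^2)$, where $x$ is location and $h$ is bandwidth. A homogeneous relation between smooths of images becomes the vanishing of an entire function. We show that every complex curve defined by such a function reaches places where the Gaussian kernel makes the test statistic too small to stay at its threshold. A color boundary therefore satisfies no nontrivial relation of this kind (Theorem 1).

Two complements use other methods. Theorem 4 treats planar lattice data at a single bandwidth. Theorem 5 treats the nonlinear boundaries that remain at threshold zero.

Section 2 states the results. Section 3 gives examples showing why the assumptions are needed. Section 4 concludes. The longer proofs are in the Appendix.

## 2 Uniqueness Theory for SSS

An *image* is a real, compactly supported distribution $f$ on $\mathbb R^d$. Its *mass* is $\langle f,1\rangle$. Examples are regression data $\sum_iY_i\delta_{x_i}$ with any design, and an integrable signal plus white noise on a bounded region. A *lattice image* is a finite sum $\sum_{p\in\mathbb Z^2}Y_p\delta_p$.

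Let $\varphi$ be the standard normal density on $\mathbb R^d$. Put $K_h(x)=h^{-d}\varphi(x/h)$ and $f_h=K_h*f$. For a unit vector $e$, the standardized slope and curvature are
$$
T_k(f;e)(x,h)=h^{k+d/2}\,\partial_e^kf_h(x),\qquad k=1,2 .
$$
For $d=2$ these are constant multiples of the statistics of Liu et al. (2025), with the sums of squared weights replaced by their integral approximations. We evaluate them at all real $x$.

A *window* is a set $W=U\times I$. Here $U\subset\mathbb R^d$ is bounded, open and convex, and $I=(h_1,h_2)$ with $0<h_1<h_2<\infty$.

A continuous threshold $\tau:I\to(0,\infty)$ is *admissible* if there are entire functions $\Psi$ and $G$ with
$$
\Psi(\tau(h))=G(1/h)\ \text{ on } I,\qquad \Psi(0)=0,\qquad G(0)\neq0,\qquad |G(\sigma)|\le Ce^{C|\sigma|^2}. \tag{1}
$$
Positive multiples of admissible thresholds are admissible. So are the following, for $B,\kappa>0$, on intervals where they are defined and positive.

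| $\tau(h)$ | $\Psi(t)$ | $G(\sigma)$ |
|---|---|---|
| $A$ | $t$ | $A$ |
| $A+B\log\{2\Phi(\kappa/h)-1\}$ | $e^{t/B}-1$ | $e^{A/B}\{2\Phi(\kappa\sigma)-1\}-1$ |
| $A+\sqrt{B\log(\kappa/h)}$ | $e^{(t-A)^2/B}-e^{A^2/B}$ | $\kappa\sigma-e^{A^2/B}$ |

Here $\Phi$ is the standard normal distribution function. The second row is the threshold obtained from the Gumbel limits and extremal index bounds of Liu et al. (2025). The third has the multiscale form of Dümbgen and Spokoiny (2001).

We use the classical Appell transformation. Define
$$
M_f(\xi,s)=\big\langle f,\ e^{\xi\cdot y-s|y|^2/2}\big\rangle ,\qquad(\xi,s)\in\mathbb C^{d+1},
$$
where $f$ acts in the variable $y$. This function is entire and of exponential type, meaning $|M_f|\le Ce^{C(|\xi|+|s|)}$. The Laplace transform $M_f(\cdot,0)$ determines $f$. With $\xi=x/h^2$ and $s=1/h^2$,
$$
f_h(x)=K_h(x)M_f(\xi,s),\qquad \nabla f_h(x)=K_h(x)\,(s\nabla_\xi M_f-\xi M_f). \tag{2}
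$$
Where $M_f\ne0$, put $\mu=\nabla_\xi\log M_f$ and $\Sigma=\nabla_\xi^2\log M_f$. The Hessian is then
$$
\nabla^2f_h=K_hM_f\,\big\{(\xi-s\mu)(\xi-s\mu)^{\mathsf T}-s\,\mathrm{Id}+s^2\Sigma\big\}. \tag{3}
$$

Two definitions let us treat all versions of SSS together.

An *algebraic statistic* of $f$ is a continuous real function $T(x,h)$ satisfying
$$
T^m+a_1T^{m-1}+\dots+a_m=0, \tag{4}
$$
where $a_j$ is a homogeneous polynomial of degree $j$ in finitely many of the standardized derivatives $h^{|\alpha|+d/2}\partial^\alpha f_h(x)$. Examples are $T_k(f;e)$, the standardized gradient length, and the standardized Hessian eigenvalues. The class is closed under changes of sign. It is also closed under finite maxima and minima, as one sees by multiplying the polynomials.

A *form* is a homogeneous polynomial $Q(x,h)$, with constant coefficients, in the smooths of finitely many images. Derivatives may appear, because $\partial^\alpha f_h=(\partial^\alpha f)_h$.

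**Theorem 1.** *Let $T$ be an algebraic statistic of an image, $U\times I$ a window, $\tau$ an admissible threshold, $Q$ a form, and $L$ a line in $\mathbb R^d$. Suppose infinitely many points of $(L\cap U)\times I$ satisfy both $T=\tau$ and $Q=0$. Then $Q$ vanishes on all of $L\times(0,\infty)$.*

The proof is in Appendix A.1.

**Corollary 1.1.** *For such $T$, $W$ and $\tau$, suppose $\mathcal S=\{(x,h)\in W:T(x,h)>\tau(h)\}$ is nonempty and not dense in $W$. Then every form that vanishes on $\partial\mathcal S\cap W$ vanishes identically.*

*Proof.* Choose $(x,h)\in\mathcal S$ and an interior point $(x',h')$ of $W\setminus\mathcal S$, with $x\ne x'$. For all small $a\in\mathbb R^d$ and $b\in\mathbb R$, the segment from $(x+a,h+b)$ to $(x'+a,h'+b)$ meets $\partial\mathcal S\cap W$. At the meeting point, $T=\tau$.

For fixed $a$ these segments are disjoint and lie over one line $L_a$. By Theorem 1 the form vanishes on $L_a\times(0,\infty)$. The lines $L_a$ cover an open set, and forms are real analytic. ∎

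In what follows, $\Theta$ is either the whole unit sphere or a finite nonempty set of pairwise nonparallel unit vectors. A map *shows a boundary* in $W$ if two of its values each occupy a nonempty open subset of $W$. Being uncolored counts as a value.

### 2.1 Maps of Slopes

The *slope map* marks the points where $|T_1(f;e)|>\tau$ for some $e\in\Theta$.

**Theorem 2.** *Let $f,g$ be images and let $\tau$ be admissible. If $\Theta$ is finite, assume that $f$ has nonzero mass. If the slope maps of $f$ and $g$ agree on a window in which they show a boundary, then $g=\pm f$.*

*Proof.* Apply Corollary 1.1 to $T=\max_{e\in\Theta}|T_1(f;e)|$. On the boundary, the corresponding statistic of $g$ also equals $\tau$.

For the whole sphere, take $Q=|\nabla f_h|^2-|\nabla g_h|^2$. It vanishes identically. Using (2) and letting $s\to0$ gives $M_f(\xi,0)^2=M_g(\xi,0)^2$. Hence $g=\pm f$.

For finite $\Theta$, take
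$$
Q=\prod_{e,e'\in\Theta}(\partial_ef_h-\partial_{e'}g_h)(\partial_ef_h+\partial_{e'}g_h).
$$
One factor must vanish identically, so $(e\cdot\xi)M_f(\xi,0)=\pm(e'\cdot\xi)M_g(\xi,0)$ for some $e,e'$. Since $M_f(0,0)\neq0$, the function $e\cdot\xi$ vanishes on the hyperplane $e'\cdot\xi=0$. Thus $e=e'$ and $g=\pm f$. ∎

### 2.2 Maps of Curvature

Call a direction $e\in\Theta$ *positive* at $(x,h)$ if $T_2(f;e)>\tau$, and *negative* if $T_2(f;e)<-\tau$. The *curvature map* takes six values.

| Value | Directions in $\Theta$ |
|---|---|
| Peak | all negative |
| Hole | all positive |
| Saddle point | some positive and some negative |
| Ridge | some but not all negative, none positive |
| Valley | some but not all positive, none negative |
| Uncolored | none positive, none negative |

**Theorem 3.** *Let $f,g$ be images and let $\tau$ be admissible. If $\Theta$ is finite, assume that $f$ has nonzero mass. If the curvature maps of $f$ and $g$ agree on a window in which they show a boundary, then $g=f$.*

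*Proof.* Consider the four algebraic statistics $\pm\max_eT_2(f;e)$ and $\pm\min_eT_2(f;e)$. Knowing the value of the map is equivalent to knowing which of them exceed $\tau$. So one of them satisfies the hypothesis of Corollary 1.1. On the resulting boundary, this statistic equals $\tau$ for both images. In particular, neither image is zero.

For finite $\Theta$, take $Q=\prod_{e,e'}(\partial_e^2f_h-\partial_{e'}^2g_h)$. As before, $(e\cdot\xi)^2M_f(\xi,0)=(e'\cdot\xi)^2M_g(\xi,0)$ for some pair. This gives $e=e'$ and $g=f$.

For the whole sphere, the two Hessians share an eigenvalue at every boundary point. The resultant of their characteristic polynomials is a form of degree $d^2$. By Corollary 1.1, the Hessians share an eigenvalue at every $(x,h)$.

Suppose $f\ne g$. Fix a real $\xi\neq0$ at which $M_f(\xi,0)$ and $M_g(\xi,0)$ are nonzero and different. By (3), as $s\to0$ the matrix $\nabla^2f_h/K_h$ has one eigenvalue
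$$
|\xi|^2M_f(\xi,0)+O(s)
$$
and $d-1$ eigenvalues
$$
-sM_f(\xi,0)+O(s^2).
$$
The same holds for $g$. For small $s$ the two spectra are therefore disjoint, a contradiction. ∎

An unknown noise level costs only a factor. If the map of $g$ is drawn with threshold $c\tau$, where $c>0$, then Theorem 3 applied to $g/c$ gives $g=cf$.

For a single direction, reconstruction is a linear problem.

**Corollary 3.1.** *Let $f=\sum_{i=1}^NY_i\delta_{x_i}$ with known distinct $x_i$, and let $\tau$ be admissible. Suppose $\{T_k(f;e)>\tau\}\cap W$ is nonempty and not dense in $W$. Then its boundary in $W$ contains points $(z_j,h_j)$, $j=1,\dots,N$, for which the system*
$$
\sum_{i=1}^NY_i\,h_j^{k+d/2}\,\partial_e^kK_{h_j}(z_j-x_i)=\tau(h_j),\qquad j=1,\dots,N,
$$
*has an invertible matrix.*

*Proof.* By Corollary 1.1, the $N$ functions $\partial_e^kK_h(x-x_i)$ are linearly independent on that boundary. Hence they are linearly independent on some $N$ of its points. ∎

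### 2.3 Lattice Data at One Bandwidth

**Theorem 4.** *Let $f,g$ be lattice images and $e,e'$ unit vectors. Fix $h>0$, $c\ne0$ and $k\in\{1,2\}$. Suppose*
$$
\partial_e^kf_h(x)=\partial_{e'}^kg_h(x)=c
$$
*for infinitely many $x\in\mathbb R^2$. Then $g=f$ if $k=2$, and $g=\pm f$ if $k=1$.*

The proof is in Appendix A.2.

Let $\Theta$ be finite and suppose two values of a map occupy open parts of a disc at one bandwidth. Then the disc contains infinitely many boundary points. If two lattice images share this map, infinitely many of those points involve the same pair of directions and the same signs. So the curvature map on that disc determines a lattice image, and the slope map determines it up to sign. This holds for every positive threshold and every mass.

### 2.4 Threshold Zero

As the noise level tends to zero, so does the threshold. At threshold zero, the all-direction *peak region* is the set where $\nabla^2f_h$ is negative definite. Its boundary lies in $\{\det\nabla^2f_h=0\}$. This equation is itself homogeneous, so Theorem 1 does not apply.

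**Theorem 5.** *Let $d=2$.*

*(a) Let $f,g$ be images of positive mass. If their peak regions in $\mathbb R^2$ coincide for an unbounded set of bandwidths, then $g$ is a positive multiple of $f$.*

*(b) Let $f,g$ be lattice images and fix $h>0$. Suppose $\det\nabla^2f_h$ and $\det\nabla^2g_h$ vanish on a real analytic arc that is not contained in a line, and on which $f_h$ is not identically zero. Then $g$ is a multiple of $f$.*

The proof is in Appendix A.3.

## 3 Examples

**The threshold must be nonzero.** Let $f$ be any bounded, nonnegative, radially decreasing image other than zero. Then $\partial_ef_h(x)$ has the sign of $-e\cdot x$, for every $e$, $x$ and $h$. At threshold zero, all these images have the same slope signs throughout scale space.

**The threshold cannot be arbitrary.** In the plane let $f^{(\varepsilon)}=\delta_0+\varepsilon\Delta\delta_0$, and put $r=|x|/h$. Then
$$
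h^2|\nabla f^{(\varepsilon)}_h(x)|=\frac{re^{-r^2/2}}{2\pi h}\,\big|1+\varepsilon h^{-2}(r^2-4)\big|.
$$
On the cone $r=2$ this equals $\tau(h)=e^{-2}/(\pi h)$ for every $\varepsilon$. In a small window meeting the cone, it is strictly decreasing in $r$ when $\varepsilon$ is small. All these images therefore have the same all-direction slope map there. This threshold satisfies every requirement in (1) except $G(0)\neq0$.

**One bandwidth is not enough in general.** Fix $h$ in the previous example. Its threshold is then just a constant, and the maps still agree near the circle $|x|=2h$. So the interval of bandwidths in Theorem 2 cannot be replaced by a point.

## 4 Discussion

For compactly supported data and admissible thresholds, an exact all-direction curvature map loses no information once it shows a boundary. Any window containing that boundary identifies the data. Raising the threshold to obtain valid inference does not change this, provided a boundary remains. The results are deterministic, so they hold for any noise distribution and any dependence.

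They have three limits.

- They concern the untruncated Gaussian kernel and thresholds that do not vary with location. Boundary corrections and local variance estimates are not covered.
- They require boundaries at continuous locations. A map drawn on finitely many pixels cannot determine real-valued data.
- We give no bound on the condition number in Corollary 3.1, and it should be expected to be large for small windows.

## Appendix: Proofs

### A.1 Proof of Theorem 1

We use four standard facts. A *curve* is a closed analytic subset of $\mathbb C^2$ of pure dimension one.

**(F1)** (Hartogs.) If a curve in the $(a,b)$-plane misses $\{a=0\}$, then
$$
b\mapsto\max\{\log(1/|a|):(a,b)\text{ is on the curve}\}
$$
is subharmonic or identically $-\infty$. Here $\max\emptyset=-\infty$. Indeed, the function is upper semicontinuous. Near a maximizing point, the average of $\log(1/|a|)$ over the roots of the Weierstrass polynomial is a harmonic minorant that touches it.

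**(F2)** Let $\ell\not\equiv-\infty$ be subharmonic on $\mathbb C$. As $r\to0$, its mean and its maximum on $|v|=r$, each divided by $\log r$, tend to the same finite limit $\nu$, the Lelong number. Moreover $\ell(v)\le\nu\log|v|+C$ for $|v|\le1$ (Demailly, 2012, Ch. III).

**(F3)** Let $F\not\equiv0$ be entire of exponential type on $\mathbb C$. There is $C_1$ such that, for every $a\ge1$, $\log|F|\ge-C_1a$ on some circle about $0$ with radius in $[a,2a]$ (Levin, 1980, Ch. I).

**(F4)** An entire function of exponential type that is $O(e^{-c|\lambda|^2})$ along a ray, with $c>0$, is zero. This holds because a nonzero function of exponential type has finite indicator (Levin, 1980, Ch. I).

**Step 1: a complex curve through the given points.** Translate all images so that $L=\mathbb R\eta$ with $|\eta|=1$. Write $x=\zeta h\eta$ and $\sigma=1/h$, and put
$$
\lambda=\zeta\sigma,\qquad s=\sigma^2,\qquad w=\zeta^2=\lambda^2/s .
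$$
By (2) and homogeneity, $Q$ restricted to $L\times(0,\infty)$ is a power of $K_h(x)$ times $R(\lambda,s)$, where $R$ is entire of exponential type. Suppose $R\not\equiv0$.

The given points lie in a compact subset of $\{s>0\}$. So one irreducible component $\gamma$ of $\{R=0\}$ contains infinitely many of them.

This component is not a line $s=\text{const}$. To see this, fix $h$ and substitute $\tau(h)$ for $T$ in the left side of (4). The result is real analytic on $L$ and tends to $\tau(h)^m\ne0$ at infinity. It therefore has only finitely many zeros.

**Step 2: an inequality on $\gamma$.** By (2),
$$
h^{|\alpha|+d/2}\partial^\alpha f_h(x)=\sigma^{d/2}A_\alpha(\zeta,\sigma),\qquad A_\alpha=\partial_z^\alpha\big[\varphi(z)M_f(\sigma z,\sigma^2)\big]_{z=\zeta\eta}.
$$
Each $A_\alpha$ is entire, and
$$
|A_\alpha|\le C(1+|\zeta|)^{|\alpha|}\exp\big(-\tfrac12\operatorname{Re}\zeta^2+C|\zeta\sigma|+C|\sigma|^2\big).
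$$
Let $t_1,\dots,t_m$ be the roots of the polynomial in (4), with its coefficients evaluated at the $A_\alpha$. By homogeneity, $|t_i|\le C\max_\alpha|A_\alpha|$. Define
$$
\Pi(\zeta,\sigma)=\prod_{i=1}^m\prod_\pm\big\{\Psi(\pm\sigma^{d/2}t_i)-G(\sigma)\big\}.
$$
The numbers $\pm\sigma^{d/2}t_i$ are the roots of a monic polynomial with entire coefficients. So $\Pi$ is entire. By (1), it vanishes at the given points.

The product $\Pi(\zeta,\sigma)\Pi(-\zeta,-\sigma)$ is a holomorphic function of $(\lambda,s)$ for $s\neq0$. Its zeros on $\gamma$ accumulate at a point with $s>0$. It therefore vanishes on the irreducible set $\gamma\setminus\{s=0\}$.

Put $G_1(s)=G(\sigma)G(-\sigma)$. This function is entire of exponential type in $s$, and $G_1(0)\neq0$. Since $|\Psi(t)|\le C|t|$ for $|t|\le1$, there are constants $C$ and $k$ such that
$$
|G_1(s)|\le E\quad\text{at every point of }\gamma\setminus\{s=0\}\text{ where }E\le1, \tag{5}
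$$
with
$$
E=C|s|^{d/4}(1+|w|)^k\exp\big(-\tfrac12\operatorname{Re}w+C|\lambda|+C|s|\big).
$$

**Step 3: $\gamma$ misses $\{s=0\}$.** Suppose not, and parametrize a branch of $\gamma$ through a point with $s=0$. On this branch $\lambda$ is bounded and $w$ is meromorphic. Either $w$ is bounded near the point, or it has a pole and takes all large positive values.

In both cases there is a sequence on the branch with $s\to0$ and $E\to0$. Then (5) gives $G_1(0)=0$, which is false.

**Step 4: $\gamma$ contains a sequence with**
$$
|w|\to\infty,\qquad|\arg w|\le\pi/3,\qquad\lambda/w\to0. \tag{6}
$$
Suppose not. Then there is $\varepsilon>0$ such that $|\lambda|\ge\varepsilon|w|$ at all points of $\gamma$ where $w$ is large and in this sector.

By Step 3, the set $\{(\lambda,v):(\lambda,\lambda^2v)\in\gamma\}$ is a curve that misses both axes. On it, $v=1/w$. By (F1),
$$
\ell(v)=\max\{\log(1/|\lambda|):(\lambda,\lambda^2v)\in\gamma\}
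$$
is subharmonic. It is not identically $-\infty$, because $\gamma$ is not the line $\lambda=0$.

For small $r$, we have $\ell\le\log(r/\varepsilon)$ on one third of the circle $|v|=r$. Bound $\ell$ by its maximum on the rest of the circle, take the mean, and divide by $\log r<0$. By (F2),
$$
\nu\ge\tfrac13+\tfrac23\nu .
$$
Hence $\nu\ge1$, and $\ell(v)\le\log|v|+C$ for all $|v|\le1$.

It follows that $|w|\le C(1+|\lambda|)$ on all of $\gamma$. For $\lambda\ne0$ this says
$$
1/|s|\le C(1+|\lambda|)/|\lambda|^2 .
$$
Now apply (F1) to $\gamma$ and the axis $s=0$. The function $\lambda\mapsto\max\{\log(1/|s|):(\lambda,s)\in\gamma\}$ tends to $-\infty$ at infinity. By the maximum principle it is identically $-\infty$. So $\gamma$ is empty, a contradiction.

For a constant threshold the proof is now complete: $G_1$ is a nonzero constant, while $E\to0$ along (6). The last step deals with zeros of $G_1$.

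**Step 5: general thresholds.** Take $C_1$ from (F3) for $G_1$. Note that $|\lambda|\le\varepsilon|w|$ is equivalent to $|s|\le\varepsilon^2|w|$. Fix $\varepsilon>0$ so small that $C_1\varepsilon^2<1/4$ and, by (5),
$$
|G_1(s)|\le e^{-|w|/8} \tag{7}
$$
on $\gamma$ whenever $|w|$ is large, $|\arg w|\le\pi/3$ and $|\lambda|\le\varepsilon|w|$.

By Step 4, choose a point of $\gamma$ with $w=w_1$ large and in the sector, and with $|s|\le\varepsilon^2|w_1|/4$. Put $a=\varepsilon^2|w_1|/2$, and let $r\in[a,2a]$ be the radius from (F3).

The function $w$ is holomorphic and nonconstant on the normalization of $\gamma$. So the ray $w=tw_1$, $t\ge1$, lifts to a path in $\gamma$ starting at the chosen point. The lift can be continued as long as it stays in a compact set.

While $|s|\le r$, inequality (7) applies and gives $|G_1(s)|<e^{-C_1a}$. Hence $|s|$ never reaches $r$. Since $\lambda^2=sw$, the lift exists for all $t\ge1$.

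Along this path $s$ is bounded and continuous, and $G_1(s)=O(e^{-ct})$. Thus $s$ converges to a zero $s_0\ne0$ of $G_1$. After decreasing $c>0$,
$$
s=s_0+O(e^{-ct}),\qquad\lambda=\beta\sqrt t+O(e^{-ct}),\qquad\text{where }\beta^2=s_0w_1 .
$$

Write $R=(s-s_0)^jR_1$ with $R_1(\cdot,s_0)\not\equiv0$. By Step 1, $R_1$ vanishes on $\gamma$. Both $R_1$ and its derivatives have exponential type. Therefore
$$
R_1(\beta\sqrt t,s_0)=O\big(e^{-ct+C\sqrt t}\big).
$$
This contradicts (F4). Hence $R\equiv0$. ∎

### A.2 Proof of Theorem 4

We use the following theorem of Ax (1971). If holomorphic germs $y_1,\dots,y_n$ of one variable are linearly independent over $\mathbb Q$ modulo constants, then
$$
\operatorname{trdeg}_{\mathbb C}\mathbb C(y_1,\dots,y_n,e^{y_1},\dots,e^{y_n})\ge n+1 .
$$

Let $q_j=e^{x_j/h^2}$, $H_1(t)=t$ and $H_2(t)=t^2-1$. With $a_p=Y_pe^{-|p|^2/2h^2}$,
$$
\partial_e^kf_h(x)=(-h)^{-k}K_h(x)\sum_pa_pH_k\big(e\cdot(x-p)/h\big)\,q^p. \tag{8}
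$$
The same formula holds for $g$, with $e'$ and coefficients $b_p$.

The given points form a bounded set, because (8) tends to zero at infinity. So both equations hold on an irreducible complex curve germ that contains infinitely many of these real points. Parametrize the germ, and regard $x_j$ and $q_j$ as functions of the parameter.

*Case 1: $x_1$, $x_2$ and $(x_1^2+x_2^2)/2$ are linearly independent over $\mathbb Q$ modulo constants.* Since (8) equals $c\neq0$, the function $K_h(x)$ belongs to $\mathbb C(x,q)$. Ax's theorem with $n=3$ shows that $x_1,x_2,q_1,q_2$ are algebraically independent. Hence, for every $p$,
$$
a_pH_k\big(e\cdot(x-p)/h\big)=b_pH_k\big(e'\cdot(x-p)/h\big)
$$
as polynomials in $x$. For $k=2$, setting $x=p$ gives $a_p=b_p$. For $k=1$ we get $a_pe=b_pe'$ for all $p$. Since $f\neq0$, this gives $e'=\pm e$ and $g=\pm f$.

*Case 2: they are dependent.* Then the germ lies on a real line, or on a real circle with center $p_0\in\mathbb Q^2$. A line is impossible, since (8) would equal $c$ along all of it.

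On a circle, $\mathbb C(x)$ has transcendence degree one. Ax's theorem with $n=2$ shows that $q_1,q_2$ are algebraically independent over $\mathbb C(x)$. So the monomials $q^p$, $p\in\mathbb Q^2$, are linearly independent over $\mathbb C(x)$.

On the circle, $1/K_h(x)$ is a constant multiple of $q^{p_0}$. Comparing coefficients in (8) shows that $H_k(e\cdot(x-p_0)/h)$ is constant on the circle. This is false, so Case 2 cannot occur. ∎

### A.3 Proof of Theorem 5

Part (a) looks at the first moment in which two images differ, an idea taken from Allen and Kon (2014). The resulting linear equation has a nonzero kernel. The next lemma identifies this kernel, and complex continuation then removes it.

For integers $m,l\ge0$, define
$$
p_{m,l}(y)=(-2)^mm!\,L_m^{(l)}(y/2)=\sum_{j=0}^m(-2)^j\binom mj\frac{(m+l)!}{(m+l-j)!}\,y^{m-j},
$$
where $L_m^{(l)}$ is the Laguerre polynomial. Writing $p=p_{m,l}$, the standard Laguerre identities become
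$$
\begin{aligned}
&2yp''+(2l+2-y)p'+mp=0,\\
&p_{m,l+1}=p-2p',\\
&yp'-mp=2m(m+l)\,p_{m-1,l}\qquad(m\ge1).
\end{aligned} \tag{9}
$$
For a homogeneous harmonic polynomial $Y$ of degree $l$ on $\mathbb R^2$,
$$
\Delta^mY(-\partial)\varphi(z)=p_{m,l}(|z|^2)\,Y(z)\varphi(z). \tag{10}
$$
This follows by expanding $Y(-\partial)K_{\sqrt{1-t}}$ in powers of $t$ with the Laguerre generating function.

By the first identity in (9), the second derivative of $r^lp(r^2)e^{-r^2/2}$ at $r=1$ is $e^{-1/2}\kappa_{m,l}$, where
$$
\kappa_{m,l}=(l^2-3l-2m)\,p(1)-4p'(1).
$$

**Lemma.** *We have $\kappa_{m,l}=0$ only for $(m,l)=(0,0)$ and $(0,3)$.*

*Proof.* For $m=0$, $\kappa_{0,l}=l(l-3)$. Let $m\ge1$. The explicit sum gives
$$
p_{m,l}(1)\equiv1\pmod{2(m+l)}.
$$

We first show that $p(1)$ and $p'(1)$ are coprime. If a prime divides both, then by (9) it divides $2p''(1)$. It therefore divides $p_{m,l+1}(1)$ and $p'_{m,l+1}(1)$. By induction it divides $p_{m,l'}(1)$ for every $l'\ge l$. Choosing $l'$ so that the prime divides $m+l'$ contradicts the congruence.

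Now suppose $\kappa_{m,l}=0$. The odd integer $p(1)$ divides $4p'(1)$, so $p(1)=\pm1$. The last identity in (9) gives
$$
8m(m+l)\,p_{m-1,l}(1)=\pm(l^2-3l-6m).
$$
The integer $p_{m-1,l}(1)$ is odd, and $3l+6m<8m(m+l)$. Hence $l^2>8ml$, so $l>8m$.

In the alternating sum for $p(1)$, consecutive terms then grow in absolute value by the factor
$$
\frac{2(m-j)(m+l-j)}{j+1}\ge\frac{2(l+1)}{m}>16 .
$$
Therefore $|p(1)|>15$, a contradiction. ∎

**Proof of (a).** Rescale both images to have mass one. Put $\sigma=1/h$. Then
$$
h^2f_h(hz)=\langle f,\varphi(z-\sigma y)\rangle
$$
is entire in $(z,\sigma)$ and equals $\varphi(z)$ at $\sigma=0$.

The matrix $\nabla^2\varphi=(zz^{\mathsf T}-\mathrm{Id})\varphi$ is negative definite for $|z|<1$ and indefinite for $|z|>1$. Fix a unit vector $\eta$, and let $h\to\infty$ through the given bandwidths. There are points $z_h\to\eta$, on the ray through $\eta$, such that $hz_h$ lies on the boundary of the common peak region. Both Hessian determinants vanish at $hz_h$.

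*The first differing moment.* Suppose $g\ne f$. Let $n\ge1$ be the least integer for which
$$
P(\xi)=\langle g-f,(\xi\cdot y)^n\rangle/n!
$$
is not the zero polynomial. The two rescaled smooths differ by $\sigma^n\psi+O(\sigma^{n+1})$, where $\psi=P(-\partial)\varphi$. So their Hessian determinants differ by
$$
\sigma^n\operatorname{tr}\big(\operatorname{adj}(\nabla^2\varphi)\,\nabla^2\psi\big)+O(\sigma^{n+1}),
$$
locally uniformly in $z$.

On the unit circle, $\operatorname{adj}(\nabla^2\varphi)=-\varphi\,zz^{\mathsf T}$. Evaluate at $z_h$, divide by $\sigma^n$ and let $h\to\infty$. This shows that the second radial derivative of $\psi$ vanishes on the unit circle.

Decompose $P=\sum_{2m+l=n}|\xi|^{2m}Y_l$, with $Y_l$ harmonic of degree $l$. By (10), $\sum\kappa_{m,l}Y_l=0$ on the circle. By the Lemma,
$$
P=\operatorname{Re}\{a(\xi_1+i\xi_2)^3\}\quad\text{for some }a\neq0.
$$
In particular, $P(\omega)=4\bar a\ne0$ for $\omega=(1,i)$.

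*Excluding the cubic.* Near the origin of $\mathbb C^3$, define the holomorphic function
$$
J_f(\xi,s)=(\xi-s\mu)^{\mathsf T}(\mathrm{Id}-s\Sigma)^{-1}(\xi-s\mu)-s .
$$
By (3), for small real $\xi$ and small $s>0$, the Hessian determinant vanishes exactly when $J_f=0$. At $s=0$,
$$
J_f=\xi_1^2+\xi_2^2,\qquad\partial_sJ_f=-\big(1+2\xi\cdot\mu-\xi^{\mathsf T}\Sigma\xi\big).
$$
So the zero set of $J_f$ near the origin is a holomorphic graph $s=s_f(\xi)$. The same holds for $g$.

The functions $s_f$ and $s_g$ agree at the points $z_h/h$. These points accumulate at $0$ along every real ray. Hence $s_f=s_g$ near $0$ in $\mathbb C^2$.

On the complex line $\xi=t\omega$ we have $\xi_1^2+\xi_2^2=0$. There $s_f=0$, and
$$
\nabla s_f=\frac{2\xi}{1+2\xi\cdot\mu-\xi^{\mathsf T}\Sigma\xi}.
$$
The denominators for $f$ and $g$ must agree. So the function
$$
\Lambda(t)=\log M_g(t\omega,0)-\log M_f(t\omega,0)
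$$
satisfies $2t\Lambda'=t^2\Lambda''$ and $\Lambda(0)=0$. Thus $\Lambda(t)=ct^3$, and
$$
M_g(t\omega,0)=e^{ct^3}M_f(t\omega,0)\qquad\text{for all }t\in\mathbb C.
$$
An entire quotient of functions of exponential type has exponential type, so $c=0$. Then $M_g-M_f$ vanishes on this line. This gives $P(\omega)=0$, a contradiction. ∎

**Proof of (b).** We may assume $g\neq0$. Use the notation of Appendix A.2. At fixed $h$, the entries of $\mu$ and of $V=\Sigma-h^2\mathrm{Id}$ are rational functions of $q$. By (3), where $f_h\ne0$ the Hessian determinant vanishes exactly when
$$
\det V+(x-\mu)^{\mathsf T}\operatorname{adj}(V)(x-\mu)=0. \tag{11}
$$

As $x\to\infty$ in a generic real direction, one term of $\sum a_pq^p$ dominates, and $\Sigma\to0$. So $\det V$ is a nonzero rational function. Hence (11) is a nondegenerate conic in $x$ over the field $\mathbb C(q)$. It is irreducible and has the unique center $\mu$. The same is true for $g$.

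The arc is not straight, so Ax's theorem gives $\operatorname{trdeg}_{\mathbb C}\mathbb C(x,q)\ge3$ on it.

Suppose $q_1,q_2$ were algebraically dependent on the arc. Then $x_1,x_2$ would be algebraically independent over the field they generate. The coefficients of (11) are defined in this field, because $f_h\not\equiv0$ on the arc. So (11) would force $V=0$ there. Then $d\mu=\Sigma\,dx/h^2=dx$, so $x-\mu$ would be constant. This puts $x_1,x_2$ in that field, a contradiction.

Thus $q_1,q_2$ are algebraically independent on the arc. The point $x$ is a common zero of the two conics, and it is not algebraic over $\mathbb C(q)$. Two irreducible conics with such a common zero are proportional, so their centers agree. Therefore $\nabla_\xi\log M_f=\nabla_\xi\log M_g$ at $s=h^{-2}$, and $g$ is a multiple of $f$. ∎
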